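# On Synchronization of Send-on-Delta Samplers with Vector-Valued Brownian Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two send-on-delta (SOD) samplers with thresholds $1$ and $1+\varepsilon$ observe the same Brownian motion in $\mathbb R^d$, $d\ge2$, and trigger on the same arbitrary norm. We determine how well their event times agree up to a fixed tolerance. After a common start, the first unmatched event occurs at a time of order $\log^2(1/\varepsilon)$, with an explicit limit law as $\varepsilon\to0$. After a random start, for small $\varepsilon$ and large $T$, the expected number of unmatched events up to time $T$ is of order $\sqrt T+T/\log(1/\varepsilon)$. Both laws fail for scalar Brownian input.

## 1 Introduction

Do two SOD samplers that observe the same signal fire at the same times? In practice their thresholds differ slightly, and their initial states may differ too. We study the question for Brownian input. Fix a tolerance $\tau>0$, and call an event *unmatched* if the other sampler has no event within time $\tau$ of it.

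The answer depends on the number of channels. Scalar samplers with thresholds $1$ and $1+\varepsilon$ and a common start agree for at least order $\varepsilon^{-2/3}$ events. After a random start they leave a positive fraction of events unmatched on average, even if $\varepsilon=0$ (Proposition 6.2). With two or more channels, and for every trigger norm, agreement is lost much sooner but is then regained.

a) After a common start, the time $\Theta_\varepsilon$ of the first unmatched event satisfies
$$\frac{\sigma^2\,\Theta_\varepsilon}{m\log^2(1/\varepsilon)}\ \Longrightarrow\ \inf\{t:|W_t|=1\}\qquad(\varepsilon\downarrow0),$$
where $W$ is a standard real Brownian motion (Theorem 5.2). Here $m$ is the mean time between events at threshold $1$. Further, $\sigma^2=\mathbb E[\alpha(\pi-\alpha)]$, where $\alpha$ is the angle between the normals of the trigger region at two independent Brownian exit points.

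b) After a random start, for small $\varepsilon$ and large $T$, the expected number of unmatched events in $[0,T]$ is of order
$$\sqrt T+\frac{T}{\log(1/\varepsilon)}.$$
So is the expected Victor–Purpura distance between the two sets of event times. For equal thresholds, almost surely the unmatched events have density zero but never cease (Theorem 6.1).

The mechanism is as follows. Suppose that one sampler fires while the signal is at a small distance $a$ from the trigger boundary of the other. At the next pair of events, this distance is approximately $a|\cos\alpha+\chi\sin\alpha|$ if $a\gg\varepsilon$, where $\chi$ is a standard Cauchy variable. The logarithm of the factor has mean zero for every angle $\alpha$. Hence no choice of norm makes the linearized dynamics contracting or expanding.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 makes the mechanism rigorous, without assuming smoothness or strict convexity of the norm. Sections 5 and 6 prove a) and b).

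## 2 Motivation

Moser [1] observes that SOD is discontinuous in its threshold and measures the worst-case effect on an event metric. For scalar signals he finds that this effect is bounded for Weyl's discrepancy. For the Victor–Purpura distance [7] it is unbounded as the time horizon grows. Later work such as [2] develops deterministic error bounds of discrepancy type.

Such bounds do not decide whether individual events coincide. Event amplitudes add up to the change of the stored reference, and each reference stays within one threshold of the signal. The discrepancy between our two outputs is therefore at most $2(2+\varepsilon)$, whatever their timing. Timing matters when redundant sensors are checked against each other event by event. This suggests asking how large the effect in [1] is for a typical signal. Brownian motion is a standard test input in event-based control [6].

The closest earlier results are due to Grigorescu and Kang. The error of an SOD sampler is their *Brownian motion with rebirth*, and they ask whether two copies driven by the same noise merge exactly. In one dimension this happens almost surely or never [3]. In higher dimensions, for the convex or polyhedral regions they consider, it requires the initial difference to lie in a set of codimension one [4]. These results concern equal thresholds and exact merging. To our knowledge, approximate synchronization, its rate and the effect of a threshold mismatch have not been determined before.

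Several ingredients have precedents. Burdzy, Chen and Jones [5] obtain a Lyapunov exponent for synchronously coupled reflected Brownian motions that involves angles between boundary normals. Our linearization is in the same spirit. It yields a critical random affine recursion, a type of recursion studied in [8]. Intermittent separation of trajectories near a zero exponent is familiar in noisy dynamics [9], and our test functions follow Lamperti's method [10].

## 3 Mathematical Notation and Prerequisites

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with open unit ball $K$, and let $|\cdot|$ be the Euclidean norm. Except in Section 6.1, $d\ge2$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the norm, on $\tau$ and on other fixed parameters. They never depend on $\varepsilon$.

### 3.1 Send-on-Delta Sampling

The signal is a standard Brownian motion $B$ with $B_0=0$. A linear change of coordinates reduces any nondegenerate covariance to this case. By Brownian scaling we may also assume $K\subset\{|x|<1/2\}$ in the proofs.

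A sampler with threshold $\vartheta$ stores a reference $r$. It *fires*, producing an event, when $B$ leaves $r+\vartheta K$, and it then resets $r$ to the current value of $B$.

Sampler 1 has threshold $1$ and initial reference $0$. Sampler 2 has threshold $1+\varepsilon$, where $0\le\varepsilon\le1/8$. Its initial reference is either $0$ (*common start*) or uniform on $K$ and independent of $B$ (*random start*). Put
$$L=\log(1/\varepsilon).$$
We allow $\varepsilon=0$, so $L=\infty$, only with a random start.

Let $U_T$ be the number of unmatched events in $[0,T]$. Let $d_{\rm VP}(T)$ be the Victor–Purpura distance between the two sets of event times in $[0,T]$. This is the least cost of transforming one set into the other, where an insertion or deletion costs $1$ and a shift costs a fixed positive multiple of its length.

### 3.2 Exits from Convex Sets

The first two lemmas collect standard facts. Appendix A contains proofs.

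**Lemma 3.1.** *Let $D$ be bounded, open and convex. Let $\zeta$ be the exit time of a Brownian motion started at $p\in D$, and put $a=\operatorname{dist}(p,\partial D)$.*

*(i) The direction of $B_\zeta-p$ has density at most $2$ with respect to the uniform distribution. The point $B_\zeta$ has density at most $C|y-p|^{1-d}$ at $y\in\partial D$ with respect to area.*

*(ii) We have $\mathbb P(\zeta>t)\le a/\sqrt t$ and $\mathbb P(\sup_{t\le\zeta}|B_t-p|\ge r)\le Ca/r$. This also holds for half-spaces.*

*(iii) If $a\ge a_0>0$, $\operatorname{diam}D\le2$, $z\in\partial D$ and $\eta>0$, then $\mathbb P(\zeta>\tau,\ |B_\zeta-z|\le\eta)\ge c(a_0,\eta)$.*

Let $\omega$ be the exit distribution and $m$ the mean exit time of $B$ from $K$. By (i), the gradient $g(w)$ of the norm exists for $\omega$-almost every $w$. It satisfies $|g(w)|\asymp1$, and $\nu(w)=g(w)/|g(w)|$ is the outer normal. Let $\operatorname{osc}(w,r)$ be the supremum of $|g'-g(w)|$ over all subgradients $g'$ of the norm at points within Euclidean distance $r$ of $w$.

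**Lemma 3.2.** *For $0<r\le1$ we have $\int\operatorname{osc}(w,r)\,d\omega(w)\le Cr$.*

The next identity is the source of the critical behaviour.

**Lemma 3.3.** *Let $\alpha\in[0,\pi]$ and $Z=\cos\alpha+\chi\sin\alpha$, with $\chi$ standard Cauchy. Then*
$$\mathbb E\log|Z|=0,\qquad \mathbb E\log^2|Z|=\alpha(\pi-\alpha),\qquad \mathbb P\big(\big|\log|Z|\big|>v\big)\le Ce^{-v}.$$

Proof. We may assume $0<\alpha<\pi$. The law of $Z$ is the harmonic measure of the upper half-plane seen from $e^{i\alpha}$. By conformal invariance, $\log|Z|$ is distributed as the real part of a planar Brownian motion started at $i\alpha$ and stopped on leaving the strip $0<\operatorname{Im}z<\pi$. The stopping time is independent of the real coordinate process and has mean $\alpha(\pi-\alpha)$. Thus $\log|Z|$ is symmetric with this variance. The tail bound follows from symmetry and $|Z|\le1+|\chi|$. $\square$

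For a unit vector $\nu$ define
$$q(\nu)=\int\alpha(\pi-\alpha)\,d\omega(w),\quad\text{where }\alpha=\angle(\nu,\nu(w)),\qquad\qquad \sigma^2=\int q(\nu(w))\,d\omega(w).\tag{1}$$

The function $q$ is Lipschitz and $\min q>0$. To see positivity, take $z\in\partial K\cap\nu^\perp$. Since $\langle g(w),w\rangle=1$, we have $\nu(w)\ne\pm\nu$ for $w$ near $z$. Every neighbourhood of $z$ has positive $\omega$-measure by Lemma 3.1(iii).

## 4 The Gap Between Two Samplers

### 4.1 Offsets and Gaps

Number the events of both samplers in time order by $j=1,2,\dots$. Simultaneous events are processed one after the other, sampler 1 first. For notational purposes, time $0$ is event $0$ of sampler 1. Let $\mathcal F_j$ be the history up to event $j$. An event is *isolated* if it is more than $\tau$ away from both of its neighbours in this list. Isolated events are unmatched.

After event $j$, call the sampler that has just fired *active* and the other one *passive*. Denote their thresholds by $\vartheta$ and $\vartheta'$. Place the origin at the current signal value, and let $x_j$ be the passive reference. The two trigger regions are then $\vartheta K$ and $D_j=x_j+\vartheta'K$. Define the *offset* and the *gap* by
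$$\rho_j=\|x_j\|,\qquad s_j=\vartheta'-\rho_j.$$

The *margins* $\vartheta-\|z\|$ and $\vartheta'-\|z-x_j\|$ differ by at most $\rho_j+\varepsilon$. At the next event one margin vanishes and the other is the new gap. Hence
$$s_{j+1}\le\rho_j+\varepsilon.\tag{2}$$

**Lemma 4.1.** *Let $s_*>0$ and $0<\eta\le1/4$. On $\{s_j\ge s_*,\ \rho_j\ge3/8\}$, the conditional probability that event $j+1$ is isolated and $\eta/2\le s_{j+1}\le3\eta/2$ is at least $c(s_*,\eta)$.*

Proof. The passive margin is at least $1/4$ at $\vartheta x_j/\rho_j$ and negative at $-\vartheta x_j/\rho_j$. Since $d\ge2$, the sphere $\partial(\vartheta K)$ is connected. It therefore contains a point $z$ where this margin equals $\eta$. Apply Lemma 3.1(iii) to $\vartheta K\cap D_j$ and $z$. After the exit near $z$, require the signal to stay in a ball of radius $c\eta$ for time $\tau$. $\square$

The next lemma shows that the samplers rarely come much closer in one step. Its first inequality conditions on $\mathcal F_{j-1}$ because $x_j$ might be parallel to a flat part of $\partial K$.

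**Lemma 4.2.** *For $t>0$ and $j\ge1$,*
$$\mathbb P\big(s_{j+1}+\varepsilon<t(\rho_j+\varepsilon)\mid\mathcal F_{j-1}\big)\le Ct^{1/4},\qquad \mathbb P\big(\rho_{j+1}+\varepsilon<t(s_j+\varepsilon)\mid\mathcal F_j\big)\le Ct.$$
*After a random start this also holds for $j=0$, with $\mathcal F_{-1}$ trivial.*

Proof. We may assume that $t$ is small. If event $j+1$ belongs to the passive sampler, then $\rho_{j+1}\ge s_j$. Otherwise $\rho_{j+1}$ is the norm distance from $x_j$ to the exit point from $\vartheta K$, and that point has bounded density. This proves the second inequality.

The event in the first inequality requires
$$x_j\ne0,\qquad \varepsilon\le2t\rho_j,\qquad s_{j+1}\le2t\rho_j.\tag{3}$$
In particular we may assume $\varepsilon=O(t)$ and discard events of probability $O(\varepsilon)$.

*Step 1: given $\mathcal F_{j-1}$, after discarding such an event, the direction $u=x_j/|x_j|$ has bounded density on $\{x_j\neq0\}$.*

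For $j=0$ this is clear. For $j\ge1$ use the coordinates of event $j-1$ and write $s=s_{j-1}$. If $s=0$, then $x_j=0$, so let $s>0$. If the passive sampler fires next, Lemma 3.1(i) gives the claim.

If the active sampler fires again, the signal must reach $\partial(K/2)$ before leaving $D_{j-1}$. This has probability at most $Cs$. From there, the exit point $y$ from $\vartheta K$ has bounded density. On this event, $y$ therefore has density at most $Cs$.

For $s<2\varepsilon$ we discard the event. For $s\ge2\varepsilon$ the point $x_{j-1}$ lies in $\vartheta K$, at distance at least $cs$ from every supporting hyperplane. The solid angle element seen from $x_{j-1}$ is then at least $cs$ times the area element. So the direction of $x_j=x_{j-1}-y$ has bounded density.

*Step 2: an area estimate.*

Fix $x=x_j$. Under (3), event $j+1$ occurs at $\vartheta w$ or at $x-\vartheta'w$, where $w$ belongs to
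$$\Sigma=\big\{w\in\partial K:\ \big|\,\|w-x\|-1\big|\le Ct|x|\big\}.$$
In both cases its location has norm at least $1/2$. By Lemma 3.1(i), the conditional probability of (3) given $\mathcal F_j$ is at most $C\operatorname{area}(\Sigma)$. By Step 1 and Fubini's theorem, the part of $\Sigma$ where $|\langle g(w),u\rangle|\le t^{1/4}$ has mean area $O(t^{1/4})$.

Take $w$ in the remaining part, and consider the convex function $\psi(\lambda)=\|w-\lambda u\|-1$. From $\psi(0)=0$ and $|\psi(|x|)|\le Ct|x|$ we get $\psi'(0)\le Ct$, hence $\psi'(0)<-t^{1/4}$. So $w$ is the upper end of a chord of $K$ in direction $u$. Let $\ell$ be the length of this chord and $\kappa=-\min\psi$. Convexity gives
$$|\psi(\lambda)|\ge\frac{\kappa}{\ell}\min\{\lambda,|\lambda-\ell|\}\qquad(\lambda\ge0).$$
Taking $\lambda=|x|$, we find that $\kappa\le\sqrt t$ or $\big|\ell-|x|\big|\le C\sqrt t$.

Regard $\kappa$ and $\ell$ as functions on the projection $\Omega$ of $K$ onto $u^\perp$. The set $\{\kappa\le\sqrt t\}=\Omega\setminus(1-\sqrt t)\Omega$ has volume $O(\sqrt t)$. The function $\ell$ is concave, so
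$$\{\ell\ge\lambda'\}\supset\frac{\ell(0)-\lambda'}{\ell(0)-\lambda}\,\{\ell\ge\lambda\}\qquad(\lambda<\lambda'<\ell(0)).$$
Also $|x|=\rho_j\ell(0)/2\le\frac9{16}\ell(0)$. Hence the set where $\big|\ell-|x|\big|\le C\sqrt t$ has volume $O(\sqrt t)$ as well.

On the remaining part of $\Sigma$ the projection is injective, with Jacobian at least $ct^{1/4}$. That part therefore has area $O(t^{1/4})$. $\square$

In particular, for $\varepsilon=0$ all offsets and gaps are almost surely positive.

### 4.2 Blocks of Events

Let $j_1<j_2<\dots$ be the indices $j\ge1$ with $s_j\le1/2$. *Block $k$* consists of the events $j_k\le j<j_{k+1}$. Write $\mathbb P_k$ and $\mathbb E_k$ for conditioning on $\mathcal F_{j_k}$.

If $s_j>1/2$, then $s_{j+1}\le1/2$ with conditional probability at least $c$. This follows from (2) when $\rho_j\le3/8$ and from Lemma 4.1 otherwise. So $j_1$ and the block lengths have uniformly geometric conditional tails.

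Let $a_k\asymp s_{j_k}$ be the Euclidean distance from the origin to $\partial D_{j_k}$, and let $\nu_k$ be an outer unit normal at a nearest boundary point. Then $D_{j_k}\subset\{z:\langle\nu_k,z\rangle<a_k\}$. Put
$$h_k=a_k+\varepsilon,\qquad V_k=\log(1/h_k)\in[0,L].$$

Block $k$ *succeeds* if the passive sampler fires within time $\tau$ and before the signal leaves $K/4$. By (2), the block then consists of exactly two events, which match each other. Let $F_k$ be the event that block $k$ fails. Lemma 3.1(ii) gives $\mathbb P_k(F_k)\le Ch_k$. We split the increments as
$$V_{k+1}-V_k=\xi_k+J_k,\qquad J_k=(V_{k+1}-V_k)1_{F_k}.$$

Let $\beta=1/20$. Block $k$ is *regular* if
$$D_{j_k}\supset\big\{z:\ |z|<h_k^{1-\beta},\ \langle\nu_k,z\rangle<a_k-h_k^{1+\beta}\big\}.$$
For a regular block put $R_k=0$ and $X_k=\min\{V_k,L-V_k\}$. Otherwise put $R_k=1$ and $X_k=0$.

**Proposition 4.3.** *There is $\gamma\in(0,1]$ such that the following hold for all $k\ge1$.*

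*(a) $\mathbb P_k(|\xi_k|>v)\le Ce^{-v/4}$.*

*(b) $\mathbb P_k(F_k)+\mathbb E_kR_{k+1}+|\mathbb E_kq(\nu_{k+1})-\sigma^2|+\mathbb E_k|J_{k+1}|\le Ce^{-\gamma V_k}$.*

*(c) $|\mathbb E_k\xi_k|+|\mathbb E_k\xi_k^2-q(\nu_k)|\le Ce^{-\gamma X_k}$.*

*(d) For each $A>0$ there are $A',c_A>0$ such that, for sufficiently small $\varepsilon$,*
$$\mathbb P_k(A<X_{k+2}\le A')\ge c_A\ \text{ on }\{V_k\le A\},\qquad \mathbb P_k(A<X_{k+3}\le A')\ge c_A\ \text{ on }\{V_k\ge L-A\}.$$

*After a random start, moreover, $\mathbb EV_1+\mathbb E|J_1|\le C$.*

Proof. Write $h=h_k$, and let $Y$ be the exit point from $D_{j_k}$.

*Part (a).* On success, $h_{k+1}\le C(|Y|+\varepsilon)$ by (2), so Lemma 3.1(ii) bounds the lower tail of $\xi_k$. On success we also have $\rho_{j_k+1}=\|Y\|\ge s_{j_k}$. So Lemma 4.2, with $j=j_k+1$, bounds the upper tail.

*Linearization.* Assume that $h$ is small. Keep the names $\vartheta,\vartheta'$ from event $j_k$, and move the origin to $Y$ when the passive sampler fires. Let $\vartheta'w^*$ be the subsequent exit point from $\vartheta'K$. Then $w^*$ has law $\omega$ and is independent of the history up to that firing. Put $g^*=g(w^*)$ and $\nu^*=\nu(w^*)$, and let $p$ be the location of event $j_k+2$.

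Outside an event of probability $O(h^c)$, the block succeeds and
$$|Y|<h^{1-\beta},\qquad \operatorname{osc}(w^*,h^{1/2})\le h^{1/4},\qquad h_{k+1}\ge h^2,\qquad |p-w^*|\le h^{3/4}.$$
The first three bounds follow from Lemma 3.1(ii), Lemma 3.2 and (a). For the last one, (2) places $p$ within $Ch^{1-\beta}$ of $\partial(\vartheta'K)$, and we apply Lemma 3.1(ii) from $p$.

The two margins are now $\vartheta'-\|z\|$ and $\vartheta-\|z+Y\|$. Within distance $h^{1/2}/2$ of $p$, all their supergradients equal $-g^*+O(h^{1/4})$. One margin vanishes at $p$, so the other takes the value
$$s=|\langle g^*,Y\rangle\pm\varepsilon|+O(h^{6/5})$$
there. The sign is that of $\vartheta'-\vartheta$, so it is known at event $j_k$. At $p+z$, this margin equals $s-\langle g^*,z\rangle+O(h^{1/4}|z|)$. Consequently $a_{k+1}=(1+O(h^{1/4}))\,s/|g^*|$, and
$$a_{k+1}=\Big|\langle\nu^*,Y\rangle\pm\frac{\varepsilon}{|g^*|}\Big|+O(h^{6/5}),\qquad \nu_{k+1}=\nu^*+O(h^{1/4}).\tag{4}$$

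For $|z|<h_{k+1}^{1-\beta}$, the same margin is
$$|g^*|\big(a_{k+1}-\langle\nu_{k+1},z\rangle\big)+O\big(h^{1/4}h_{k+1}^{1-\beta}\big).$$
Since $h_{k+1}\ge h^2$, the error is $O(h^\beta h_{k+1}^{1+\beta})$. So block $k+1$ is regular. Together with (1) and (4), this bounds the first three terms in (b). If $h$ is not small, those bounds are trivial.

*The last term in (b).* Put
$$H_j=-\log(\min\{\rho_j,s_j\}+\varepsilon),\qquad \Delta_j=(H_{j+1}-H_j)_+.$$
Then $H_{j_k}=V_k+O(1)$, and Lemma 4.2 gives $\mathbb P(\Delta_j>v\mid\mathcal F_{j-1})\le Ce^{-v/4}$. We have
$$(V_{k+2}-V_{k+1})_+\le C+\sum_{i\ge1}\Delta_{j_k+i}\,1_{\{j_k+i<j_{k+2}\}}.$$
By Hölder's inequality and the geometric tails of block lengths, the right side is bounded in $L^2(\mathbb P_k)$. Therefore
$$\mathbb E_k|J_{k+1}|\le C\,\mathbb P_k(F_{k+1})^{1/2}+\mathbb E_k[V_{k+1}1_{F_{k+1}}]\le C(\mathbb E_kh_{k+1})^{1/2}.$$
Finally, $\mathbb E_kh_{k+1}\le\mathbb P_k(F_k)+h^{1/2}+\mathbb P_k(|\xi_k|>V_k/2)\le Ch^{1/8}$. This completes (b).

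After a random start, $\mathbb EH_0\le C$. The same sum, started at $j=0$, gives $\mathbb EV_1+\mathbb EV_2\le C$. This proves the last assertion of the proposition.

*Part (c).* By (a), we may assume that block $k$ is regular and that $\mu=e^{-X_k}=\max\{h,\varepsilon/h\}$ is small. Return to the coordinates of event $j_k$. Continue the path from $Y$ by an auxiliary independent Brownian motion until it hits the hyperplane $\langle\nu_k,z\rangle=a_k$, at a point $Y^*$.

If $|Y|<h^{1-\beta}$, regularity places $Y$ within $h^{1+\beta}$ of this hyperplane. Hence $|Y-Y^*|\le h^{1+\beta/2}$ outside an event of probability $O(h^{\beta/2})$.

Under $\mathbb P_k$, the point $Y^*$ is independent of $w^*$ and has the exit law of a half-space. Its component in any tangential direction is $a_k$ times a standard Cauchy variable. Thus $\langle\nu^*,Y^*\rangle=a_kZ$, where, given $w^*$, the variable $Z$ is as in Lemma 3.3 with $\alpha=\angle(\nu_k,\nu^*)$. By (4),
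$$a_{k+1}=\Big|a_kZ\pm\frac{\varepsilon}{|g^*|}\Big|+O(h^{1+\beta/2})\tag{5}$$
outside an event of probability $O(h^c)$.

It follows that $h_{k+1}/h=|Z|+O((1+|Z|)\mu^{\beta/2})$. Discarding also the event $\big|\log|Z|\big|>\beta X_k/4$, we obtain
$$\xi_k=-\log|Z|+O(\mu^{\beta/4})$$
with probability $1-O(\mu^c)$. Both $\xi_k$ and $\log|Z|$ have uniformly exponential tails. The Cauchy–Schwarz inequality and Lemma 3.3 now give (c).

*Part (d).* By (a) and (b), there is $C_0$ with the following property. Whenever $V_i\ge C_0$, with conditional probability at least $1/2$ block $i+1$ is regular and $|V_{i+1}-V_i|\le C_0$.

Suppose $V_k\le A$. For fixed small $\eta$ and sufficiently small $\varepsilon$, Lemma 4.1 gives $V_{k+1}=\log(1/\eta)+O(1)$ with probability at least $c(A,\eta)$. Choose $\eta$ small in terms of $A$, and apply the property above with $i=k+1$.

Suppose $V_k\ge L-A$. With probability at least $1/2$, block $k+1$ is regular and $h_{k+1}\le C_A\varepsilon$. Now consider any regular block $i$ with $h_i=O(\varepsilon)$, and fix $\Lambda\ge1$. Since $\min q>0$, we have $\sin\alpha\ge c$ with probability at least $c$. Hence $\pm Z\in[\Lambda,2\Lambda]$ with probability at least $c(\Lambda)$, for either prescribed sign. By (5), for small $\varepsilon$, with probability at least $c(\Lambda)/2$ the next block is regular and
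$$\Lambda a_i+c\varepsilon\le a_{i+1}\le2\Lambda a_i+C\varepsilon.$$
Two such steps give $c\Lambda\varepsilon\le a_{k+3}\le C_{A,\Lambda}\varepsilon$, with $c$ independent of $\Lambda$. Choose $\Lambda$ with $c\Lambda>e^A$. $\square$

We record two consequences. First, (c) implies
$$|\mathbb E_k\xi_k|\le C\big(R_k+e^{-\gamma V_k}+e^{-\gamma(L-V_k)}\big).\tag{6}$$
Second, when $X_k$ is large, $\xi_k$ has a small mean, a second moment bounded below and a bounded fourth moment. Its positive and negative parts then both have mean at least $c$. So there are $A_0\ge1$ and $c_1\in(0,1)$ with
$$\mathbb P_k(\xi_k\ge c_1)\ge c_1\quad\text{and}\quad\mathbb P_k(\xi_k\le-c_1)\ge c_1\qquad\text{on }\{X_k\ge A_0\}.\tag{7}$$

## 5 The First Unmatched Event

We first show that $V_k$ spends little time where the approximation in Proposition 4.3(c) is poor. Put
$$b_n=\sqrt n+n/L.$$

**Lemma 5.1.** *For every $\delta>0$, all sufficiently small $\varepsilon$ and all $n\ge1$,*
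$$\sum_{k\le n}\mathbb Ee^{-\delta V_k}\le\sum_{k\le n}\mathbb Ee^{-\delta X_k}\le C_\delta b_n.$$

Proof. The first inequality holds because $X_k\le V_k$. We may assume $\delta\le\gamma/4$. Let $A\ge A_0$ and $M=\min\{\sqrt n,L/2\}$. Define $\phi$ by
$$\phi(0)=0,\qquad \phi'(x)=\big(1-e^{-\delta(x-A)_+}\big)(1-x/M)_+.$$
Then $0\le\phi(x)\le\min\{x,M\}$ and, almost everywhere,
$$\phi''(x)\ge\delta e^{-\delta(x-A)}1_{\{x>A\}}-C_{A,\delta}/M.$$
The function $f(v)=\phi(\min\{v,L-v\})$ has a Lipschitz derivative, because $\phi'$ vanishes on $[M,\infty)$.

We have $\phi(X_{k+1})=f(V_k+\xi_k)$ unless block $k$ fails or block $k+1$ is irregular. On this exceptional event, $\phi(X_{k+1})$ is smaller by at most $V_k+|\xi_k|$. By Proposition 4.3(a,b), the expected loss is at most $Ce^{-\gamma V_k/4}$.

On $\{X_k>A\}$, apply Taylor's formula to $f$. Use Proposition 4.3(c) for the linear term, and use (7), in the direction of $L/2$, for the remainder. This gives
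$$\mathbb E_k\phi(X_{k+1})-\phi(X_k)\ge c\delta e^{-\delta(X_k-A)}-Ce^{-\gamma X_k/4}-C_{A,\delta}/M,$$
with $c,C$ independent of $A$. Fix $A$ so large that the second term is at most half the first. On $\{X_k\le A\}$ the left side is nonnegative, since $\phi(X_k)=0$. Summation yields
$$\sum_{k\le n}\mathbb E[e^{-\delta X_k};X_k>A]\le C_\delta(M+n/M)\le C_\delta b_n.$$

Put $p_k=\mathbb P(\min\{V_k,L-V_k\}\le A)$. The last bound and Proposition 4.3(d) give $\sum_{k\le n}p_k\le C_\delta b_n$.

It remains to count irregular blocks. By Proposition 4.3(b),
$$\mathbb ER_{k+1}\le Cp_k+C\,\mathbb E[e^{-\delta X_k};X_k>A]+Ce^{-\gamma A}\,\mathbb ER_k,$$
again with $C$ independent of $A$. We may suppose that $A$ was chosen with $Ce^{-\gamma A}\le1/2$. Summing gives $\sum_{k\le n}\mathbb ER_k\le C_\delta b_n$. $\square$

**Theorem 5.2.** *Let $d\ge2$, let the norm and $\tau>0$ be arbitrary, and assume a common start. Let $\Theta_\varepsilon$ be the time of the first unmatched event. As $\varepsilon\downarrow0$,*
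$$\frac{\sigma^2\,\Theta_\varepsilon}{m\log^2(1/\varepsilon)}$$
*converges in law to the exit time of a standard real Brownian motion from $(-1,1)$.*

Proof. The first event has gap $\varepsilon$. So $j_1=1$, $V_1=L-O(1)$ and $\mathbb E|J_1|\le CL\varepsilon$.

Let $I_k\in\mathcal F_{j_{k+2}}$ be the event that event $j_k+1$ is isolated. By Lemma 4.1, for fixed $A$ and small $\varepsilon$,
$$\mathbb P_k(I_k)\ge c_A\qquad\text{on }\{V_k\le A\}.\tag{8}$$
Define the stopping times
$$S_0=\min\{k:V_k\le\sqrt L\},\qquad S_1=2+\min\{k:V_k\le\sqrt L\text{ and }I_k\text{ occurs}\},$$
and let $S$ be either of them. At most two indices $k<S$ satisfy both $V_k\le\sqrt L$ and $I_k$. By (8), the expected number of $k<S$ with $V_k\le A$ is therefore at most $2/c_A$.

Fix $\lambda>0$ and put $r=\exp(-\lambda\sigma^2/L^2)$. Lemma 5.1 and summation by parts give
$$\sum_kr^k\,\mathbb Ee^{-\gamma X_k/2}=O(L).\tag{9}$$
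Hence $\sum_kr^k\,\mathbb E[e^{-\gamma V_k};k<S]\le2/c_A+Ce^{-\gamma A/2}L$. Since $A$ is arbitrary, this sum is $o(L)$. Applying Proposition 4.3(b) at index $k-1$, we get
$$\sum_kr^k\,\mathbb E\big[e^{-\gamma V_k}+R_k+|J_k|;\ k<S\big]=o(L).\tag{10}$$

Let $f(v)=\cosh\big(\sqrt{2\lambda}\,(1-v/L)\big)$ on $[0,L]$. Then
$$|f'(v)|\le C(L-v)/L^2,\qquad f''=2\lambda f/L^2,\qquad |f'''|\le C/L^3.$$
Taylor's formula, (6) and Proposition 4.3(a,c) give
$$\mathbb E_k[rf(V_{k+1})-f(V_k)]=\frac{\lambda}{L^2}f(V_k)\big(q(\nu_k)-\sigma^2\big)+O\Big(\frac{e^{-\gamma V_k}+R_k+\mathbb E_k|J_k|}{L}+\frac{e^{-\gamma X_k/2}}{L^2}+\frac1{L^3}\Big).$$
Multiply by $r^k1_{\{k<S\}}$, take expectations and sum. By (9) and (10), the error terms contribute $o(1)$.

In the main term, the index $k=1$ is negligible. For $k\ge2$, replace $1_{\{k<S\}}f(V_k)$ by $1_{\{k-1<S\}}f(V_{k-1})$. Since $\mathbb E|V_k-V_{k-1}|\le C$, this changes the sum by $O(1/L)$. We can then condition on $\mathcal F_{j_{k-1}}$, and Proposition 4.3(b) with (9) bounds the resulting sum by $O(1/L)$. With the convention $r^\infty=0$, we have shown that
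$$\mathbb E[r^Sf(V_S)]=r\,\mathbb Ef(V_1)+o(1)=1+o(1).$$

Now $f\le\cosh\sqrt{2\lambda}$, and $f(V_{S_0})=\cosh\sqrt{2\lambda}+o(1)$ uniformly on $\{S_0<\infty\}$. Since $S_0\le S_1$, both $\mathbb Er^{S_0}$ and $\mathbb Er^{S_1}$ tend to $1/\cosh\sqrt{2\lambda}$.

Let $N$ be the block that contains the first unmatched event. Then $N\le S_1$. Block $N$ fails, so
$$\mathbb E[r^N;N<S_0]\le\sum_kr^k\,\mathbb P(F_k,\ V_k>\sqrt L)\le CL^2e^{-\sqrt L}\to0.$$
Thus $\mathbb Er^N\to1/\cosh\sqrt{2\lambda}$. This is the Laplace transform of the stated exit time, so $\sigma^2N/L^2$ converges to it in law.

It remains to convert blocks into time. By the Cauchy–Schwarz inequality and Lemma 5.1,
$$\mathbb E\sum_{k\le n}(j_{k+1}-j_k)1_{F_k}\le C\sum_{k\le n}\mathbb Ee^{-V_k/2}\le Cb_n.\tag{11}$$
For $n=O(L^2)$ this is $O(L)$. Each successful block contains one event of sampler 1, so that sampler has $N+o(L^2)$ events before $\Theta_\varepsilon$, in probability. Its inter-event times are i.i.d. with mean $m$. Hence $(\Theta_\varepsilon-mN)/L^2\to0$ in probability. $\square$

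### 5.1 Examples

**Euclidean norm.** The normals are uniformly distributed and $m=1/d$. For $d=2$ the angle $\alpha$ is uniform on $[0,\pi]$, so $\sigma^2=\pi^2/6$. For $d=3$,
$$\sigma^2=\tfrac12\int_0^\pi\alpha(\pi-\alpha)\sin\alpha\,d\alpha=2.$$

**Maximum norm.** Here all channels are sampled as soon as one of them has changed by the threshold. Two independent normals are orthogonal with probability $1-1/d$ and parallel or antiparallel otherwise. So $\sigma^2=(1-1/d)\,\pi^2/4$.

## 6 Synchronization in the Long Run

**Theorem 6.1.** *Let $d\ge2$, and let the norm and $\tau>0$ be arbitrary. There are $\varepsilon_*,T_*>0$ such that, for $\varepsilon\le\varepsilon_*$,*
$$\mathbb EU_T\ \asymp\ \mathbb E\,d_{\rm VP}(T)\ \asymp\ \sqrt T+\frac{T}{\log(1/\varepsilon)}.$$
*This holds for $T\ge T_*$ after a random start, and for $\varepsilon>0$ and $T\ge T_*\log^2(1/\varepsilon)$ after a common start. For $\varepsilon=0$ and a random start, the last term is $0$, and almost surely $U_T\to\infty$ and $U_T/T\to0$.*

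Proof. Each sampler generates a possibly delayed renewal process whose positive inter-event times have exponential tails, uniformly in $\varepsilon$. Block lengths have geometric tails. Chernoff bounds therefore give two facts for large $T$:

- For $n\ge CT$, more than $n$ events occur in $[0,T]$ with probability at most $Ce^{-cn}$.
- The first $\lfloor cT\rfloor$ blocks end before $T$, except with probability $Ce^{-cT}$.

Up to additive errors $O(1)$, it thus suffices to estimate contributions from the first $n\asymp T$ blocks.

*Upper bound.* An unmatched event must be inserted, deleted or involved in a shift longer than $\tau$. So $U_T\le Cd_{\rm VP}(T)$.

To bound $d_{\rm VP}(T)$, pair the two events of each successful block by a shift, and insert or delete all other events. By Lemma 3.1(ii), the shift in block $k$ has conditional mean cost at most $Ch_k$. The events before block 1 have mean number $O(1)$, and at most one pair is cut by the time $T$. Lemma 5.1 and (11) bound the total mean cost by $Cb_n$.

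*Lower bound.* Put
$$Q=1+\mathbb EV_1+\mathbb E|J_1|,\qquad \Gamma_n=Q+\sum_{k\le n}\mathbb Ee^{-\gamma V_k}.$$
Then $Q\le C$ after a random start and $Q\le CL$ after a common start. Proposition 4.3(b) gives $\sum_{k\le n}\mathbb E(R_k+|J_k|)\le C\Gamma_n$. We claim that
$$\Gamma_n\ge cb_n.\tag{12}$$

Let $A\ge A_0$, $1\le M\le L-A$ and $f(v)=(M-v)_+^2$. This function is convex, and
$$|f'|\le2M,\qquad |f'(v)|e^{-\gamma(L-v)}\le Ce^{-\gamma A}1_{\{v\le M\}}.$$
By (7), the Taylor remainder has conditional mean at least $c$ on $\{V_k\le M,\ X_k\ge A_0\}$. On $\{V_k\le M,\ X_k<A_0\}$ we have $R_k=1$ or $V_k<A_0$. Using (6) and fixing $A$ large, we obtain
$$\mathbb E_kf(V_{k+1})-f(V_k)\ge c1_{\{V_k\le M\}}-CM\big(R_k+e^{-\gamma V_k}+\mathbb E_k|J_k|\big).$$
Since $f(V_{n+1})-f(V_1)\le2MV_1$, summation gives
$$\sum_{k\le n}\mathbb P(V_k\le M)\le CM\,\Gamma_n.\tag{13}$$

If $\sqrt n\ge L/2$, take $M=L-A$. By Proposition 4.3(d), the left side of (13) is at least $cn$. So $\Gamma_n\ge cn/L$, which proves (12) in this case.

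If $\sqrt n<L/2$, take $M=\sqrt n$. By concavity,
$$\min\{V_{k+1},M\}\le\min\{V_k,M\}+\xi_k1_{\{V_k\le M\}}+|J_k|.$$
With (6), this gives $M\,\mathbb P(V_k>M)\le C\Gamma_n$ for $k\le n$. Combining it with (13) yields $n\le C\Gamma_n(M+n/M)$. So $\Gamma_n\ge c\sqrt n$, and (12) is proved.

For $n\ge CQ^2$, (12) implies $\sum_{k\le n}\mathbb Ee^{-\gamma V_k}\ge cb_n$. By Lemma 5.1, the terms with $V_k>A_1$ contribute at most $Ce^{-\gamma A_1/2}b_n$. For a large fixed $A_1$ we therefore have
$$\sum_{k\le n}\mathbb P(V_k\le A_1)\ge cb_n.$$
By (8), the mean number of isolated events among the events $j_k+1$, $k\le n$, is at least $cb_n$. This is the lower bound.

*Equal thresholds.* Let $\varepsilon=0$. The bound $\mathbb EU_T\le C\sqrt T$ and the Borel–Cantelli lemma along $T=2^i$ give $U_T/T\to0$ almost surely.

Next consider the nonnegative integrable variables
$$\Psi_k=\log(1+V_k)+R_k+\mathbb E_k|J_k|.$$
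We use $\log(1+y)\le y-\frac12y_-^2$, Proposition 4.3 and (7). On $\{V_k>A\}$, for large $A$, they give
$$\mathbb E_k\Psi_{k+1}-\Psi_k\le\frac{\mathbb E_k\xi_k}{1+V_k}-\frac{\mathbb E_k(\xi_k)_-^2}{2(1+V_k)^2}-R_k+Ce^{-\gamma V_k}\le-\frac{c}{(1+V_k)^2}.$$

Start at any index and stop when $V_k\le A$. On the event that stopping never occurs, supermartingale convergence shows that almost surely $V_k$ is bounded and $\sum_k(1+V_k)^{-2}<\infty$. These two conclusions are incompatible. So $V_k\le A$ infinitely often, almost surely.

By (8) and the conditional Borel–Cantelli lemma, applied to even and odd $k$ separately, infinitely many $I_k$ occur. Hence $U_T\to\infty$. $\square$

### 6.1 Comparison with Scalar Signals

**Proposition 6.2.** *Let $d=1$, $K=(-1,1)$ and $0\le\varepsilon\le1/8$. After a common start, the first $2n$ events contain an unmatched one with probability at most $C\varepsilon n^{3/2}$. After a random start, $\mathbb EU_T\ge cT$ for large $T$.*

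Proof. The successive references $w_k$ of sampler 1 form a simple random walk.

Assume a common start. In a successful block both samplers fire on the same side. So after $k-1$ successful blocks their references are $w_{k-1}$ and $(1+\varepsilon)w_{k-1}$. The next gap is at most $\varepsilon(|w_{k-1}|+1)$. By Lemma 3.1(ii), which also holds for $d=1$, the next block fails with probability at most $C$ times this gap. Since $\mathbb E|w_k|\le\sqrt k$, summation over $k\le n$ gives the first claim.

After a random start, sampler 2 fires only on the lattice $r+(1+\varepsilon)\mathbb Z$, where $r$ is uniform on $(-1,1)$ and independent of $B$. Given $B$, the point $w_k$ is more than $1/4$ away from this lattice with probability at least $1/4$. With probability at least $c$, the signal stays within $1/4$ of $w_k$ for time $\tau$ before and after the $k$-th event of sampler 1. So each event of sampler 1 is unmatched with probability at least $c$, and the second claim follows. $\square$

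## 7 Conclusion

For Brownian input with at least two channels, the logarithm of the gap between two SOD samplers behaves like a centred random walk, whatever the trigger norm. A threshold mismatch $\varepsilon$ confines this walk to an interval of length $\log(1/\varepsilon)$, and unmatched events arise near one end of the interval. This accounts for both the time $\log^2(1/\varepsilon)$ to the first unmatched event and the long-run rate $1/\log(1/\varepsilon)$. Better calibration of the thresholds therefore improves agreement only logarithmically.

Theorem 6.1 determines orders of magnitude but not asymptotic constants. The proofs use Brownian exit laws, so smooth inputs and leaky integrate-and-fire samplers are not covered.

## Appendix A

*Proof of Lemma 3.1.* (i) Let $\Sigma\subset\partial D$ be relatively open, and let $\nu_D$ denote the outer normal. The fraction of rays from $p$ that leave $D$ through $\Sigma$ is
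$$u(p)=\frac1{|S^{d-1}|}\int_\Sigma\frac{\langle y-p,\nu_D(y)\rangle}{|y-p|^d}\,dy.$$
This is a nonnegative harmonic function of $p$.

Let $p\to y\in\Sigma$, and fix an outer normal at $y$. Every ray whose direction has positive inner product with this normal leaves $D$ at a point tending to $y$. So $\liminf u(p)\ge1/2$. Optional stopping and Fatou's lemma give $\mathbb P(B_\zeta\in\Sigma)\le2u(p)$. Outer regularity extends this to Borel sets, which proves both claims.

(ii) The set $D$ lies in a half-space whose boundary is at distance $a$ from $p$. The reflection principle gives $\mathbb P(\zeta>t)\le a/\sqrt t$, hence $\mathbb E\min\{\zeta,r^2\}\le2ar$. By Doob's inequality, the second probability is at most
$$\mathbb P(\zeta>r^2)+d\,\mathbb E\min\{\zeta,r^2\}/r^2\le(1+2d)a/r.$$

(iii) By convexity, $D$ contains a tube of radius $c(a_0,\eta)$ around a segment from $p$ to a point within $c\eta$ of $z$. With probability bounded below, the Brownian motion follows this segment inside the tube during $[0,\tau]$. If the constants are small enough, (ii) shows that it then exits within $\eta$ of $z$ with probability at least $1/2$. $\square$

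*Proof of Lemma 3.2.* At a point $y$ of differentiability, the function $z\mapsto\|y+z\|-\|y\|-\langle g(y),z\rangle$ is convex and nonnegative. Its subgradients on $\{|z|\le r\}$ are bounded by $1/r$ times its maximum on $\{|z|\le2r\}$. The latter ball lies in the convex hull of the points $\pm r'e_i$, where $r'=2\sqrt d\,r$. Hence
$$\operatorname{osc}(y,r)\le\frac1r\sum_{i=1}^d\big(\|y+r'e_i\|+\|y-r'e_i\|-2\|y\|\big).$$

Integrate against a smooth compactly supported function that dominates $1_{2K}$, and move the second differences onto that function. This gives $\int_{2K}\operatorname{osc}(y,r)\,dy\le Cr$ for $r\le2$. By homogeneity, $\operatorname{osc}(w,r)\le\operatorname{osc}(\lambda w,2r)$ for $1\le\lambda\le2$. The claim follows by integrating along rays, since $\omega$ has bounded density with respect to area. $\square$
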